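# A REVERSE INEQUALITY FOR STOCHASTIC LINEAR PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

The optimal expected cost of a two-stage linear program with a random right-hand side is at least its "wait-and-see" value. We bound the difference from above. Suppose that the second stage is always feasible, that the right-hand side has finite second moments, and that the first-stage decision acts on the constraints through $d$ dimensions. Then the mean of the wait-and-see solutions, used as a "here-and-now" decision, costs at most $K\sigma\sqrt d$ more than the wait-and-see value. Here $K$ is an absolute constant, and $\sigma$ is the largest standard deviation of the optimal wait-and-see cost under changes of the first-stage costs and additions to the first-stage constraints. The order $\sqrt d$ cannot be improved. For noise that is normal, or log-concave relative to a normal density, we give an explicit bound which is best possible in that class for every second stage with complete recourse.

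In [15] Madansky compares four numbers attached to a two-stage linear program with random right-hand side $b$. Write $C(b,x)$ for the total cost of the first-stage decision $x$, and $\bar x(b)$ for a decision which minimizes this cost when $b$ is known. His theorem reads

$$EC(b,\bar x(Eb))\ \ge\ \min_x EC(b,x)\ \ge\ E\min_x C(b,x)\ \ge\ \min_x C(Eb,x). \tag{1}$$

We call these numbers EEV, RP, WS and EV, in that order. The interval which (1) leaves for the here-and-now value RP can be wide. In an example below, with one first-stage variable and 10,000 random rows, it runs from about 7,979 to 15,958. Our results lower its upper end to 8,139.

We obtain them by solving first and averaging afterwards, that is, by using $E\bar x(b)$ in place of $\bar x(Eb)$. For every distribution with finite second moments, and with $K$, $\sigma$ and $d$ as above, we shall show that

$$\mathrm{WS}\ \le\ \mathrm{RP}\ \le\ EC(b,E\bar x(b))\ \le\ \mathrm{WS}+K\sigma\sqrt d .$$

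Thus the middle inequality of (1) can be reversed, with an error in which the number of random rows enters only through $\sigma$.

The difference $\mathrm{RP}-\mathrm{WS}$ is the expected value of perfect information. The classical bounds on it rest on (1) and on moment inequalities [1], [2], [11]. Later work tightened the lower bound by grouping or sampling scenarios [17], and the upper bound by barycentric and piecewise linear approximation; see the survey [16]. Error estimates for sampling, such as those of [9], involve the size of the feasible set and the sensitivity of the cost to $x$. Neither quantity appears here. Averaging the scenario solutions is the first step of the method of Rockafellar and Wets [21], but we know of no earlier guarantee of this kind for that step.¹

¹ The nearest inequalities known to us arise in the study of convex bandits [5], [13]. They compare the same two optimal values for a random convex function, using only the variance of the function at fixed points, and they carry higher powers of the dimension.

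Let the first-stage decision range over a polyhedron $X$, and let

$$C(b,x)=c'x+\min\{f'y:\ By=b-Ax,\ y\ge0\}.$$

As in [15], we assume that the second stage is feasible for every $x\in X$ and every possible $b$. We also assume that EV is finite and that $E|b|^2<\infty$, where $|\cdot|$ is the Euclidean norm. By duality there is a finite set $Z$ of dual feasible vectors such that

$$C(b,x)=c'x+Q(b-Ax),\qquad Q(v)=\max_{z\in Z}z'v .$$

This formula defines $Q$ everywhere as a convex, subadditive, Lipschitz function. We take $\bar x(b)$ to be any measurable optimal solution with finite mean; a basic optimal solution will do. The minimum defining RP is read as an infimum if it is not attained. Finally, $d$ is the dimension of $AX$, so that $d$ is at most the number of first-stage variables.

It is convenient to begin with random convex functions in general. By a *family* we mean a polytope $X$ together with a random function $\varphi$ on $X$ which has finitely many realizations, each a maximum of finitely many affine functions. Its *gap* is $\min_X E\varphi-E\min_X\varphi$. The family is *admissible* if

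$$\operatorname{Var}\ \min_{u\in Y}\,[\varphi(u)-\lambda'u]\le1$$

for every vector $\lambda$ and every nonempty polytope $Y\subset X$, single points included. Let $\gamma_d$ be the supremum of the gaps of admissible families with $\dim X\le d$. Clearly $\gamma_0=0$.

Admissibility is preserved by affine changes of variable, by subtracting a nonrandom affine function, and by restriction to a smaller polytope. It is also preserved by partial minimization. For a linear map $P$, put

$$\varphi_P(v)=\min\{\varphi(u):u\in X,\ Pu=v\},\qquad v\in PX.$$

The minimum of $\varphi_P(v)-\lambda'v$ over $Y$ is the minimum of $\varphi(u)-\lambda'Pu$ over $X\cap P^{-1}Y$, so $\varphi_P$ is admissible if $\varphi$ is.

*Lemma 1:* (a) *If $\varphi$ is admissible, $\dim X\le d$, and $u$ is a random point of $X$, possibly depending on $\varphi$, then $E\varphi(Eu)\le E\varphi(u)+\gamma_d$.*

(b) $\gamma_d\le 2d$.

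*Proof:* (a) Let $\lambda$ be a subgradient of the polyhedral function $E\varphi$ at $Eu$, and subtract the linear function $\lambda'(\cdot)$ from $\varphi$. For the new family, the minimum of the expectation is $E\varphi(Eu)-\lambda'Eu$. The expectation of the minimum is at most $E\varphi(u)-\lambda'Eu$. These differ by at most $\gamma_d$ in the required direction.

(b) Let $X$ be an interval, and let $t$ be a median of a minimizer of $\varphi$. Let $h_-$ and $h_+$ be the minima of $\varphi$ over the closed parts of $X$ to the left and right of $t$. By convexity, one of them equals $\min\varphi$ and the other equals $\varphi(t)$. Moreover zero is a median of $h_+-h_-$. Hence

$$E[\varphi(t)-\min\varphi]=E|h_+-h_-|\le\sqrt{\operatorname{Var}(h_+-h_-)}\le2,$$

and $\gamma_1\le2$. In general, let $P$ be a linear functional which is not constant on $X$. There is a $t$ with $E\varphi_P(t)\le E\min\varphi+2$, and the slice $\{Pu=t\}$ of $X$ has smaller dimension. So $\gamma_d\le\gamma_{d-1}+2$. ∎

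To pass from $d$ to $\sqrt d$ we must fix many coordinates at once. The tool is the following bound, of Cramér–Rao type, for an averaged gradient. Let $\rho$ be the probability density on the unit ball of $\mathbb R^n$ proportional to $(1-|y|^2)^2$.

*Lemma 2: Let $h$ be a random Lipschitz function on the unit ball of $\mathbb R^n$, with finitely many realizations, such that $\operatorname{Var}h(y)\le1$ for every $y$. Then $g=\int\nabla h\,\rho\,dy$ satisfies $E|g-Eg|^2\le10n$.*

*Proof:* Integration by parts gives

$$g_i-Eg_i=-\int (h-Eh)\,(\partial_i\log\rho)\,\rho\,dy .$$

The functions $\partial_i\log\rho$ are orthogonal in $L^2(\rho)$ by symmetry. Each has squared norm

$$\frac{16}{n}\cdot\frac{\int|y|^2dy}{\int(1-|y|^2)^2dy}=2n+8\le10n,$$

the integrals being over the unit ball. By Bessel's inequality, $|g-Eg|^2\le10n\int(h-Eh)^2\rho\,dy$. Now take expectations. ∎

The next lemma treats families whose expected cost has roughly round level sets. It applies Lemma 2 twice, first to a perturbation of the cost vector and then to a perturbation of the decision.

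*Lemma 3: Let $\psi$ be admissible on $X\subset\mathbb R^n$, and put $\Psi=E\psi$. Let $\gamma>0$ satisfy $\gamma\ge\gamma_n$. Suppose that*

(i) *$X$ contains a ball of radius $a>0$ on which $\Psi\le\min\Psi+5\gamma$;*

(ii) *the set $\{\Psi\le\min\Psi+\gamma\}$ has diameter at most $D$.*

*Then, for $0<\delta<1$, the gap of $\psi$ is at most*

$$8\delta\gamma+\frac{20\,nD}{\delta^2a\gamma}.$$

*Proof:* We may suppose that $\Psi$ attains its minimum at $0$ and that $\Psi(0)=0$. Put $W=E\min\psi$, so that the gap is $-W$ and $-\gamma\le W\le0$.

By (ii) and convexity, $\Psi(u)\ge\gamma|u|/D$ when $|u|>D$. Hence $\Psi(u)-\lambda'u\ge-\gamma$ on $X$ whenever $|\lambda|\le\gamma/D$. Consider the random concave function

$$h(\lambda)=\min_{u\in X}\,[\psi(u)-\lambda'u].$$

The family $\psi-\lambda'(\cdot)$ has gap at most $\gamma$, so $Eh(\lambda)\ge-2\gamma$ for $|\lambda|\le\gamma/D$. Since $Eh(0)=W\le0$, concavity gives

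$$Eh(\lambda)\ge W-2\delta\gamma\qquad\text{for }|\lambda|\le\delta\gamma/D. \tag{2}$$

For almost every $\lambda$, the minimum defining $h(\lambda)$ is attained at $u(\lambda)=-\nabla h(\lambda)$. Using $u(\lambda)$ as a trial point for $h(2\lambda)$ shows that

$$\psi(u(\lambda))\le2h(\lambda)-h(2\lambda).$$

Put $\tau=\delta\gamma/(2D)$ and $\tilde u=\int u(\tau y)\rho(y)\,dy$, a random point of $X$. Jensen's inequality, applied to $\psi$ and to $h$, gives

$$\psi(\tilde u)\le2h(0)-\int h(2\tau y)\rho(y)\,dy .$$

From (2), and from Lemma 2 applied to $y\mapsto h(\tau y)$, we obtain

$$E\psi(\tilde u)\le W+2\delta\gamma,\qquad E|\tilde u-E\tilde u|^2\le10n/\tau^2. \tag{3}$$

Now let $p$ be the center of the ball in (i), and put

$$\psi_\delta(u)=\int\psi\big((1-\delta)u+\delta(p+ay)\big)\rho(y)\,dy .$$

This function is convex and differentiable. For $u\in X$, the integral involves only points of $X$. Let $u_0$ minimize $E\psi_\delta$ over $X$, and let $g=\nabla\psi_\delta(u_0)$. Then $E\psi_\delta(u_0)\ge0$ and $(Eg)'(E\tilde u-u_0)\ge0$. Lemma 2, applied to $y\mapsto\psi((1-\delta)u_0+\delta(p+ay))$, gives

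$$E|g-Eg|^2\le10n/(\delta a)^2 .$$

The tangent inequality at $u_0$ and the Cauchy–Schwarz inequality therefore yield

$$E\psi_\delta(\tilde u)\ \ge\ E\,(g-Eg)'(\tilde u-E\tilde u)\ \ge\ -\frac{10n}{\delta a\tau}.$$

On the other hand, convexity, (i) and (3) yield

$$E\psi_\delta(\tilde u)\le(1-\delta)(W+2\delta\gamma)+5\delta\gamma\le W+8\delta\gamma .$$

Comparing these two estimates proves the lemma. ∎

Level sets need not be round, but they become so after a small fraction of the dimensions is set aside. We use three published results. Symmetric bodies and ellipsoids are centered at the origin.

*Rogers and Shephard* [22]. A convex body $T\subset\mathbb R^d$ satisfies $\operatorname{vol}(T-T)\le4^d\operatorname{vol}T$.

*Milman* [18]. There is an absolute constant $K_1$ with the following property. For every symmetric convex body $T_0\subset\mathbb R^d$ there are a linear map $P$, a subspace $S_1$ of its range with $\dim S_1\ge31d/32$, and an ellipsoid $\mathcal E_1$ in $S_1$, such that $\mathcal E_1\subset PT_0\cap S_1\subset K_1\mathcal E_1$.

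*Szarek and Tomczak-Jaegermann* [23] (see also [20], Chapter 6). Suppose a symmetric convex body $U\subset\mathbb R^n$ contains an ellipsoid $\mathcal E_1$, and $\operatorname{vol}U\le\alpha^n\operatorname{vol}\mathcal E_1$. Then for $1\le l<n$ there is a subspace $S$ of codimension $l$ with $U\cap S\subset(K_2\alpha)^{n/l}\mathcal E_1$, where $K_2$ is absolute.

We combine them in a manner familiar from the work of Milman and Pajor [19] on bodies without symmetry.

*Lemma 4: There is an absolute constant $K_0$ with the following property. For every convex body $T\subset\mathbb R^d$, $d\ge64$, there are a point $q\in T$, a linear map $P$, a subspace $S$ of the range of $P$, and an ellipsoid $\mathcal E$ spanning $S$, such that*

$$Pq+\mathcal E\subset PT,\qquad P(T-T)\cap S\subset K_0\mathcal E .$$

*Both the dimension of the kernel of $P$ and the codimension of $S$ in the range of $P$ are at most $d/16$.*

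*Proof:* The function $q\mapsto\operatorname{vol}(T\cap(2q-T))$ vanishes outside $T$ and has integral $2^{-d}(\operatorname{vol}T)^2$. So for some $q\in T$ the symmetric body $T_0=(T-q)\cap(q-T)$ has volume at least $2^{-d}\operatorname{vol}T$.

Take a maximal collection of disjoint translates of $T_0/2$ with centers in $T-T$. They lie in $\frac54(T-T)$, so by the Rogers–Shephard inequality there are at most $20^d$ of them. By maximality, the corresponding translates of $T_0$ cover $T-T$.

Apply Milman's theorem to $T_0$, and put $U=P(T-T)\cap S_1$ and $n=\dim S_1$. A translate of $PT_0$ meets $S_1$ in a subset of a translate of $2(PT_0\cap S_1)$. Hence

$$\operatorname{vol}U\le20^d(2K_1)^n\operatorname{vol}\mathcal E_1\le(50K_1)^n\operatorname{vol}\mathcal E_1 .$$

Also $\mathcal E_1\subset U$. Apply the third result with $l=\lfloor d/32\rfloor$, for which $n/l\le64$, and take $\mathcal E=\mathcal E_1\cap S$. ∎

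*Lemma 5: There is an absolute constant $K$ such that $\gamma_d\le K\sqrt d$ for all $d$.*

*Proof:* Put $\delta=1/52$, $K_3=20K_0/\delta^3$ and $K=\max(16,2\sqrt{K_3})$. For $d\le64$ the assertion follows from Lemma 1(b). Let $d>64$, assume the assertion in smaller dimensions, and suppose that $\gamma=\gamma_d>K\sqrt d$. The supremum defining $\gamma$ is finite, and it may be restricted to families of dimension exactly $d$.

Take such a family on $X\subset\mathbb R^d$, normalized so that $\Phi=E\varphi$ has minimum zero. Put $W=E\min\varphi$, so that $-\gamma\le W\le0$. Apply Lemma 4 to the body $T=\{u\in X:\Phi(u)\le4\gamma\}$. Let $j=\lfloor d/16\rfloor$, and let $\pi$ be $P$ followed by the quotient map modulo $S$. The rank of $\pi$ is at most $j$.

We fix the decision in three steps: first $\pi u$, then the component of $Pu$ along $S$, and last the component in the kernel of $P$.

Let $\bar u$ be the mean of a minimizer of $\varphi$. Lemma 1(a), applied to $\varphi$ and to $\varphi_\pi$, gives

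$$\Phi(\bar u)\le W+\gamma\le\gamma,\qquad E\varphi_\pi(\pi\bar u)\le W+\gamma_j .$$

In particular $\bar u\in T$. Put $w=(1-\delta)\bar u+\delta q$. Since $E\varphi_\pi(\pi q)\le\Phi(q)\le4\gamma$, convexity gives

$$\Phi(w)\le2\gamma,\qquad E\varphi_\pi(\pi w)\le W+\gamma_j+5\delta\gamma. \tag{4}$$

Let $\psi$ be the restriction of $\varphi_P$ to $PX\cap(Pw+S)$, and let $\Psi=E\psi$. This family is admissible, and

$$E\min\psi=E\varphi_\pi(\pi w),\qquad -\gamma\le\min\Psi\le\Phi(w)\le2\gamma .$$

The fibers of $P$ have dimension at most $j$. Restricting $\varphi$ to a fiber, we get

$$\Psi(v)\ \le\ \min_{Pu=v}\Phi(u)\ \le\ \Psi(v)+\gamma_j. \tag{5}$$

Give $S$ the Euclidean norm whose unit ball is $\mathcal E$. We check the two hypotheses of Lemma 3.

The ball $Pw+\delta\mathcal E=(1-\delta)P\bar u+\delta(Pq+\mathcal E)$ lies in $PT$. By (5), $\Psi\le4\gamma\le\min\Psi+5\gamma$ on it. So (i) holds with $a=\delta$.

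If $\Psi(v)\le\min\Psi+\gamma$, then $\Psi(v)\le3\gamma$, and (5) shows that $v\in PT$. The difference of two such points lies in $P(T-T)\cap S$. So (ii) holds with $D=K_0$.

Lemma 3 now gives

$$\min\Psi\le E\varphi_\pi(\pi w)+8\delta\gamma+K_3d/\gamma .$$

By (5), $0\le\min\Psi+\gamma_j$. Together with (4), this yields

$$-W\le2\gamma_j+13\delta\gamma+K_3d/\gamma .$$

Here $13\delta=1/4$, and $2\gamma_j\le K\sqrt d/2<\gamma/2$ by the induction hypothesis. Taking the supremum over families, we find $\gamma\le\frac34\gamma+K_3d/\gamma$. Thus $\gamma^2\le4K_3d\le K^2d$, a contradiction. ∎

We return to the linear program. Fix any random variable $C_2$ with finite variance; it serves to remove fluctuations common to all decisions, and it may be zero. Define

$$\sigma^2=\sup_{\tilde c,\,Y}\ \operatorname{Var}\Big(\min_{x\in Y}\,[\tilde c'x+Q(b-Ax)]-C_2\Big), \tag{6}$$

where $\tilde c$ ranges over all first-stage cost vectors and $Y$ over all nonempty polytopes in $X$. Since $Q$ is Lipschitz, $\sigma$ is finite.

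Let $x$ be a bounded random point of $X$, and let $X_0\subset X$ be a polytope containing its values. Consider the random function $v\mapsto Q(b-v)-C_2$ on $AX_0$. Approximate $(b,C_2)$ in mean square by a random vector with finitely many values. For a close enough approximation, the standard deviations in (6) increase by at most $\varepsilon$, uniformly in $\tilde c$ and $Y$. Division by $\sigma+\varepsilon$ then produces an admissible family of dimension at most $d$. Apply Lemma 1(a) at the random point $Ax$, let the approximation converge, and add $c'Ex$ to both sides. This gives

$$EC(b,Ex)\le EC(b,x)+\gamma_d\,\sigma .$$

The same inequality holds for every integrable $x$. To see this, replace $x$ by a fixed point of $X$ on the event $|x|>r$, and let $r\to\infty$ by dominated convergence. Taking $x=\bar x(b)$ and using Lemmas 1(b) and 5, we arrive at the main result.²

*Theorem 1: Under the standing assumptions, for every distribution of $b$ with finite second moments,*

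$$\mathrm{EV}\ \le\ \mathrm{WS}\ \le\ \mathrm{RP}\ \le\ EC(b,E\bar x(b))\ \le\ \mathrm{WS}+\sigma\min\{2d,\ K\sqrt d\},$$

*where $K$ is an absolute constant and $\sigma$ is given by* (6).

² The argument does not use the way in which the cost depends on $b$. The same approximation applies to any random continuous convex function on a polytope of dimension $d$ whose maximum modulus has finite second moment. We have not computed $K$, and the value given by the proof is very large.

If the cost is a function of $x$ plus a function of $b$, we may take $\sigma=0$, and the theorem gives $\mathrm{RP}=\mathrm{WS}$. In general $\sigma$ can be bounded from the data. Write $b=b_0+M\xi$, where $\xi$ is a random vector in $\mathbb R^k$. Suppose the set $M'Z$ lies in a ball of radius $L$ and center $z_0$, and take $C_2=z_0'\xi$. Each random variable in (6) is then a convex function of $\xi$ with Lipschitz constant $L$. This proves the following.

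*Corollary: If every convex function of $\xi$ with Lipschitz constant $1$ has variance at most $\kappa^2$, then*

$$\mathrm{RP}\le EC(b,E\bar x(b))\le\mathrm{WS}+K\kappa L\sqrt d .$$

For standard normal $\xi$ one may take $\kappa=1$. For independent components in intervals of length $\ell$, with arbitrary marginal distributions, one may take $\kappa=\ell$; see [4], Chapter 3, for both facts. The second case is the setting of Madansky's upper bound $H^*(Eb)$ on WS, which thus extends to the here-and-now problem:

$$\mathrm{RP}\le H^*(Eb)+K\ell L\sqrt d .$$

For log-concave $\xi$ with covariance at most the identity, $\kappa$ is at most a constant times $\sqrt{\log(k+1)}$ by [12].

The corollary also bounds the error of sampling. The program whose cost is the average of $C$ over $N$ independent copies of $b$ has the same RP and the same $d$. The Efron–Stein inequality [4] gives $\sigma\le\kappa L/\sqrt N$ for it. So the lower bound of [17] is within $K\kappa L\sqrt{d/N}$ of RP.

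The order $\sqrt d$ is best possible. Take $C(b,x)=\sum_{i=1}^d|b_i-x_i|$ with $x$ unrestricted, so that $\mathrm{WS}=0$ and $L=\sqrt d$. If $b$ is standard normal, then $\sigma\le\sqrt d$ and

$$\mathrm{RP}-\mathrm{WS}=d\sqrt{2/\pi}\ \ge\ \sqrt{2/\pi}\,\sigma\sqrt d .$$

If the $b_i$ are independent and equal to $\pm\ell/2$ with equal probabilities, then $\mathrm{RP}-\mathrm{WS}=\frac12\ell L\sqrt d$.

For an important class of distributions we can find the best bound exactly, by another method. Call $\xi$ *strongly log-concave* if its density is $e^{-|\xi|^2/2}$ times a log-concave function. The standard normal distribution and its restrictions to convex sets are examples, and the matrix $M$ allows any covariance. Let $G$ be standard normal in $\mathbb R^k$. We use two facts.

*Hargé* [10]. If $\xi$ is strongly log-concave, then $Eh(\xi-E\xi)\le Eh(G)$ for every convex $h$.

*Borell* [3]. There is an absolute $c_1>0$ such that $E|\eta-t|\ge c_1\sqrt{\operatorname{Var}\eta}$ for every real log-concave random variable $\eta$ and every $t$.

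The next lemma uses the bisection method of Gromov and Milman [8], Lovász and Simonovits [14], and Gromov [7].³ For a cell of a partition of $\mathbb R^k$, let $\lambda_{d+1}$ be the $(d+1)$st largest eigenvalue of the conditional covariance of $\xi$ on that cell. Put $\lambda_{d+1}=0$ if $k\le d$.

³ For standard normal $\xi$ and a continuous $\bar x(b)$, the waist theorem of [7] would give, for some unspecified decision, twice the bound $L\mu_d$ of Theorem 2 below. Joint convexity of $C$ removes the factor two and identifies the decision.

*Lemma 6: Let $\xi$ have a log-concave density, and let $u(\xi)$ be an integrable function with values in $\mathbb R^d$ and mean zero. For every $\varepsilon>0$ there is a finite partition of $\mathbb R^k$ into convex cells such that $u$ has conditional mean zero on each cell and $E\lambda_{d+1}\le\varepsilon$.*

*Proof:* We may assume $k>d$. Start with a single cell, and at each stage bisect every cell as follows. Let $V$ be spanned by eigenvectors for the $d+1$ largest eigenvalues of the conditional covariance. On the unit sphere of $V\times\mathbb R$ consider the map

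$$(\theta,t)\ \mapsto\ E\big[\operatorname{sign}(\theta'\xi-t)\,(1,u)\ \big|\ \text{cell}\big]\in\mathbb R^{d+1}.$$

It is continuous and odd, so it has a zero by the Borsuk–Ulam theorem. At a zero $\theta\ne0$, and we rescale so that $|\theta|=1$. The hyperplane $\theta'\xi=t$ divides the cell into halves of equal probability, on each of which $u$ has mean zero.

The conditional means of $\xi$ on the two halves differ from that on the cell by $\pm s$, where

$$|s|\ge\theta's=E\big[\,|\theta'\xi-t|\ \big|\ \text{cell}\big]\ge c_1\sqrt{\lambda_{d+1}} .$$

The conditional means at successive stages form a martingale bounded in mean square. Hence the sum over all stages of $c_1^2E\lambda_{d+1}$ is at most $E|\xi-E\xi|^2$, and $E\lambda_{d+1}$ tends to zero. ∎

Now let $\xi$ be strongly log-concave, and define

$$w_d=\max_P\,EQ(MPG),$$

where $P$ ranges over the orthogonal projections of $\mathbb R^k$ of rank at most $d$. Apply Lemma 6 to $u=A\bar x(b)-AE\bar x(b)$, which takes its values in a subspace of dimension $d$. Put $v=b_0-AE\bar x(b)$.

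Fix a cell. Let $E_0$ denote conditional expectation on it, and let $a=E_0\xi$. Subadditivity of $Q$, followed by Jensen's inequality and $E_0u=0$, gives

$$E_0Q(v+M\xi)\le Q(v+Ma)+E_0Q(M(\xi-a))\le E_0Q(v+M\xi-u)+E_0Q(M(\xi-a)).$$

Let $P$ project onto the leading $\min(d,k)$ eigenvectors of the conditional covariance. Let $L_0$ be the Lipschitz constant of $Q(M\,\cdot)$. The conditional distribution of $\xi$ is strongly log-concave, so Hargé's inequality gives

$$E_0Q(M(\xi-a))\le E_0Q(MP(\xi-a))+L_0\sqrt{k\lambda_{d+1}}\le w_d+L_0\sqrt{k\lambda_{d+1}} .$$

Average over the cells, let $\varepsilon\to0$, and add $c'E\bar x(b)$. The result is $EC(b,E\bar x(b))\le\mathrm{WS}+w_d$. Also $Q(M\zeta)\le z_0'\zeta+L|\zeta|$ for all $\zeta$. Therefore $w_d\le L\mu_d$, where

$$\mu_d=\sqrt2\,\frac{\Gamma((d+1)/2)}{\Gamma(d/2)}\le\sqrt d$$

is the mean length of a standard normal vector in $\mathbb R^d$.

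To see that $w_d$ cannot be lowered, fix $M$ and a second stage with complete recourse, and let $1\le d\le k$. By Jensen's inequality, $EQ(MPG)$ does not decrease when the range of $P$ is enlarged. So $w_d$ is attained at some $P=UU'$, where $U$ has $d$ orthonormal columns. Take $b_0=0$, $A=MU$ and $X=\mathbb R^d$; writing $x$ as a difference of nonnegative vectors does not change $AX$. Let $-c$ be a subgradient at zero of $x\mapsto EQ(MPG-Ax)$.

If $\xi=PG$, then $x=0$ is optimal and $\mathrm{RP}=w_d$. The choice $x=U'G$ needs no recourse and has mean cost zero, so $\mathrm{WS}\le0$. For $0<\delta\le1$, the vector $\xi=PG+\delta(I-P)G$ is normal and strongly log-concave. Passing to it changes every cost by at most $L_0\delta|G|$. Hence $\mathrm{RP}-\mathrm{WS}$ comes arbitrarily close to $w_d$. We collect these conclusions.

*Theorem 2: Under the standing assumptions, if $b=b_0+M\xi$ with $\xi$ strongly log-concave, then*

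$$\mathrm{WS}\ \le\ \mathrm{RP}\ \le\ EC(b,E\bar x(b))\ \le\ \mathrm{WS}+w_d\ \le\ \mathrm{WS}+L\mu_d .$$

*For every $M$, every second stage with complete recourse, and $1\le d\le k$, the number $w_d$ is the supremum of $\mathrm{RP}-\mathrm{WS}$ over all first stages with $\dim AX\le d$ and all strongly log-concave $\xi$.*

For comparison, (1) and subadditivity give $\mathrm{RP}-\mathrm{WS}\le\mathrm{EEV}-\mathrm{EV}\le EQ(b-Eb)$. For standard normal $\xi$ the last quantity is $EQ(MG)=w_k$, which is never less than $w_d$. Theorem 2 replaces the whole of the noise by its most costly $d$-dimensional part.

Two examples show when this matters. In the example of Dantzig [6] which is examined in [15], the cost is $x+2\max(b-x,0)$, with $b$ uniform between 70 and 80. Here $d=1$, $\mathrm{WS}=75$ and $\mathrm{RP}=77.5$. The decision $E\bar x(b)=75$ is optimal. With $C_2=b$ we have $\sigma\le10/\sqrt{12}$, and Theorem 1 bounds the cost of this decision by $80.8$. With only one random row nothing is gained, since $\bar x(Eb)$ is the same decision.

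Now let the demand be the total work $R=\sum_{i=1}^k|\xi_i|$ needed to correct $k=10{,}000$ independent standard normal deviations. The second-stage constraints are

$$y_i^+-y_i^-=\xi_i\quad(i=1,\dots,k),\qquad \sum_i(y_i^++y_i^-)\le x+y_0,$$

with all variables nonnegative and total cost $x+2y_0$. Thus $C=x+2\max(R-x,0)$ and $d=1$. Every dual multiplier of a random row lies in $[-2,2]$, so we may take $L=200$.

The expected value problem sees no deviations and buys no capacity. Accordingly

$$\mathrm{EV}=0,\qquad \mathrm{WS}=ER\approx7{,}978.8,\qquad \mathrm{EEV}=2ER\approx15{,}957.7 .$$

The mean of the wait-and-see solutions is $ER$. By Theorem 2, its cost, and therefore RP, is at most

$$\mathrm{WS}+200\sqrt{2/\pi}<8{,}139 .$$

So (1) locates RP within a factor of two, while Theorem 2 locates it within two per cent.

To summarize, the inequalities (1) may be supplemented by

$$\mathrm{RP}\ \le\ EC(b,E\bar x(b))\ \le\ \mathrm{WS}+K\sigma\sqrt d$$

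whenever $b$ has finite second moments, and the last term may be replaced by $w_d$ when the noise is strongly log-concave. The cost of the expected value solution can be far from optimal even with a single first-stage variable. The excess cost of the mean wait-and-see solution is controlled by $\sigma$ and by the square root of the dimension of the first stage.
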